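# Remote and Local Controllers over a Delayed Unreliable Channel: The Exact Exponent of the Worst-Case Loss of Linear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite horizon linear quadratic Gaussian control by a local and a remote controller. The uplink carries the state, drops each packet independently with probability $p\in(0,1)$, and delivers the others after $d$ steps, at which time they are acknowledged. Linear strategies are known to be optimal for $d=0$. Two results are obtained. First, they are optimal for every plant when $d=1$, and this fails for every $d\ge2$ and every $p$. Second, for fixed $d$, the worst ratio of the best linear cost to the optimal cost, over all time-varying plants and all horizons, is of exact order $p^{-\theta(d)}$. The exponent maps each triangular number to the preceding one and is linear in between, so that $\theta(d)=d-\sqrt{2d}+O(1)$. The order is unchanged if only the noise covariance may vary with time. A scalar time-varying vehicle model attains it up to a factor logarithmic in $1/p$.

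## 1 Introduction

In many networked control systems, an on-board controller sees the state, while a second controller at a ground station hears of it only through an unreliable uplink. Liang and Xu [1] solved the linear quadratic problem for this architecture. Their optimal controllers are linear once the dropout pattern is fixed, and the gains come from two Riccati equations.

Several other works treat the same architecture. The model and its first solution are due to [2]. Many local controllers are allowed in [3], and [4] finds the critical dropout probability for the infinite horizon. A proof by completion of squares is given in [5], which stresses that linear strategies are optimal although the information structure is not partially nested. In all of these works, a packet arrives in the step in which it is sent or not at all.

For a single controller, [6] gives an optimal design over a packet-dropping link. Decentralized problems with delays are solved in [8] and [9] under partial nestedness [7]. In the delayed sharing problem, separation holds for a delay of one step and can fail for two [10]. Without partial nestedness, nonlinear strategies can beat linear ones [11], even by an unbounded factor [12], [13]. These results do not say whether the solution of [1] survives uplink latency, or how much is lost if it does not.

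This paper answers both questions. Let $\Gamma(p,d)$ be the worst ratio of the best linear cost to the optimal cost at latency $d$. Define

$$T=\max\{t\in\mathbb N:\ t(t+1)/2\le d\},\qquad \theta=\theta(d)=\frac{Td}{T+1}-\frac T2. \tag{1}$$

The contributions, all for finite horizons, are as follows.

1. A linear strategy is designed whose cost is within a factor $4(2d)^{T+2}p^{-\theta}$ of the optimum for every plant, dimension and horizon. Moreover, $\Gamma(p,1)=1$.
2. For $d\ge2$, time-varying plants are constructed which show that $\Gamma(p,d)>1$ and that $\Gamma(p,d)\ge p^{-\theta}/[32(d+1)^2(2Td+1)]$. The lower bounds cover linear strategies with unlimited memory and arbitrary dependence on the acknowledgements.

Some tools are borrowed. Completion of squares is used as in [5], and splitting a trajectory by disturbance follows [8]. Quantizing the state so that another controller can decode it comes from [11] and [12]. Hiding data in the digits of a small input is a classical device; see [14].

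Section 2 gives the upper bound and Section 3 the lower bound. Section 4 contains numerical examples and Section 5 concludes. The proofs are in the appendices.

*Notation:* $A'$ is the transpose of $A$ and $A^\dagger$ its pseudoinverse. We write $a^+=\max\{a,0\}$ and $m=d-1$. A *pattern* is a value of the dropout sequence $\eta$, and $E_w$ is expectation over the noise with the pattern fixed. The pattern $\eta|_s$ agrees with $\eta$ up to index $s$ and is zero afterwards.

## 2 Upper Bound

### 2.1 Problem Formulation

Consider the plant

$$x_{k+1}=A_kx_k+B^L_ku^L_k+B^R_ku^R_k+w_{k+1},\qquad x_0=w_0,\qquad 0\le k\le N. \tag{2}$$

The $w_k$ are independent zero-mean Gaussian vectors with covariances $W_k\ge0$. The cost is

$$J=E\Big\{\sum_{k=0}^N\big[x_k'Q_kx_k+(u^L_k)'R^L_ku^L_k+(u^R_k)'R^R_ku^R_k\big]+x_{N+1}'P_{N+1}x_{N+1}\Big\},$$

with positive semidefinite weights.

Packet $s$ contains $x_s$. It is lost if $\eta_s=0$ and arrives at time $s+d$ if $\eta_s=1$, where $d\ge1$. The $\eta_s$, $s\ge0$, are i.i.d. and independent of the noise, with $\Pr(\eta_s=0)=p\in(0,1)$. As in [1], the local controller sees whatever the remote controller receives. Thus both know

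$$\{\eta_s,\ \eta_sx_s:\ 0\le s\le k-d\}$$

at time $k$, and the local controller also knows $x_0,\dots,x_k$. A strategy consists of measurable functions of these data that give square-integrable inputs.

**Definition 1.** A strategy is *linear* if, for each $k$ and each value of $\eta_0,\dots,\eta_{k-d}$, the input $u^L_k$ is linear in $x_0,\dots,x_k$ and $u^R_k$ is linear in the received states.

The controllers of [1] are of this type. Constant offsets cannot lower the cost, because the noise has zero mean.

Let $J^*$ and $J^{\rm lin}$ be the infima of $J$ over all strategies and over linear strategies. Let $\Gamma(p,d)$ be the least constant such that $J^{\rm lin}\le\Gamma(p,d)J^*$ for all plants, weights and horizons.

**Problem 1.** Find a linear strategy whose cost is within a factor of $J^*$ that depends only on $p$ and $d$.

### 2.2 Linear Controllers Design

Put $B_k=[B_k^L\ \ B_k^R]$, $u_k=[u^L_k;u^R_k]$ and $Z_{N+1}=P_{N+1}$. Define

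$$\begin{aligned}
\Upsilon_k&=\mathrm{diag}(R^L_k,R^R_k)+B_k'Z_{k+1}B_k,\\
K_k&=\Upsilon_k^\dagger B_k'Z_{k+1}A_k,\\
Z_k&=Q_k+A_k'Z_{k+1}A_k-K_k'\Upsilon_kK_k.
\end{aligned}$$

Completion of squares gives, for every strategy,

$$J=J_c+\sum_{k=0}^NE\big|\Upsilon_k^{1/2}(u_k+K_kx_k)\big|^2,\qquad J_c=\sum_{k=0}^{N+1}\mathrm{Tr}(Z_kW_k). \tag{3}$$

A *plan* is a sequence $v_k$ in which $v_k$ is linear in $w_0,\dots,w_k$, with coefficients depending on $\eta_0,\dots,\eta_{k-d}$. It defines

$$\xi_0=w_0,\qquad \xi_{k+1}=A_k\xi_k+B_k^Lv_k+w_{k+1},\qquad z_k=\Upsilon_k^{1/2}([v_k;0]+K_k\xi_k),$$

and the $\sigma$-algebras $\mathcal G_k=\sigma(\eta_s,\eta_s\xi_s:\ s\le k-d)$.

**Lemma 1.** For every plan there is a linear strategy with cost $J_c+\sum_kE|z_k-E[z_k|\mathcal G_k]|^2$.

*Proof.* See Appendix A.

A *local trajectory* is a solution of $e_{j+1}=A_je_j+B^L_jv_j$. Its output is $\Upsilon_j^{1/2}([v_j;0]+K_je_j)$, and $c_j(e_j,v_j)$ denotes the squared norm of this output. For a real number $D$, called a *deadline*, let

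$$V_k^D(e)=\min\sum_{j=k}^Np^{(j-D)^+}c_j(e_j,v_j),$$

where the minimum is over local trajectories with $e_k=e$. This is a positive semidefinite quadratic form, computed by a Riccati recursion, and $V^D_{N+1}=0$. For $D\ge k$ there is a gain $L_k^D$ such that

$$V_k^D(e)=c_k(e,-L_k^De)+V_{k+1}^D\big((A_k-B_k^LL_k^D)e\big). \tag{4}$$

Set $h_i=EV_i^{i+m}(w_i)$ and $H=\sum_{i=0}^Nh_i$.

**Lemma 2.** $J^*\ge J_c+H$.

*Proof.* See Appendix A.

Lemma 2 suggests giving each disturbance $w_i$ its own deadline $i+m$. However, a packet reveals only the sum of the responses to all disturbances, and after a loss the remote controller may be unable to separate them. The design below therefore moves each response to a common deadline, which advances more slowly as losses accumulate.

*Step 1: outages.* Scan the indices $0,1,2,\dots$ in order; negative indices belong to no outage. An *outage* begins at $a$ if $\eta_a=0$ and $a-1$ is not in an outage. Its *checkpoints* are $a+d,a+2d,\dots,a'$, where $a'$ is the first of these indices with $\eta_{a'}=1$, or $a'=\infty$ if there is none. The outage is the interval $[a,a')$.

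*Step 2: levels.* Put $\ell(s)=0$ outside outages. If $s$ is in an outage, list the lost indices up to $s$ as $i_1>i_2>\cdots$. Let $\ell(s)$ be the largest $t\ge1$ for which the gaps $i_1-i_2,\dots,i_{t-1}-i_t$ exist and are all less than $2d$.

*Step 3: the common deadline.* Define

$$\lambda_t=\sum_{j>t}(d-\theta-j)^+,\qquad D_k=\max_{j\le k}\big(j+\lambda_{\ell(j-d)}\big),$$

where $j$ ranges over the integers. By (1), we have $T\le d-\theta<T+1$ and $\lambda_0=\theta$. Hence $D_k$ is nondecreasing and $k\le D_k\le k+\theta$.

*Step 4: the plan.* Let $\tau_i$ be the first $k\ge i$ such that $D_k\ge i+m$ or $k$ is a checkpoint. Then $\tau_i\le i+m$. Let $(e^i_k,v^i_k)$ be the local trajectory with $e^i_i=w_i$ and

$$v^i_k=\begin{cases}-L_k^{i+m}e^i_k,&i\le k<\tau_i,\\ -L_k^{D_k}e^i_k,&k\ge\tau_i.\end{cases} \tag{5}$$

Take $v_k=\sum_{i\le k}v_k^i$, so that $\xi_k=\sum_{i\le k}e_k^i$.

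An index $k$ is a checkpoint exactly when $k-d$ is lost and is either a checkpoint or the beginning of an outage. So this event, like $D_k$, is determined by $\eta_0,\dots,\eta_{k-d}$, and $v_k$ is a plan.

**Lemma 3.** Let $g(s)=\min\{\theta+\ell(s),d\}$.

(a) If $\eta_j=0$ for all $s<j\le k-d$, then $D_k\le D_{s+d}+(k-s-d)^+$.

(b) If $a\le s$ and $[a,s]$ lies in an outage, then $D_{s+d}\le\max\{D_{a+m},\,D_s+g(s)\}$.

(c) $E\,p^{-g(s)}\le2(2d)^{T+1}p^{-\theta}$.

*Proof.* See Appendix B.

**Theorem 1.** For every plant (2), every $d\ge1$ and every $p\in(0,1)$,

$$J^{\rm lin}\le J_c+\min\big\{p^{-(d-1)},\ 4(2d)^{T+2}p^{-\theta}\big\}\,H.$$

Consequently $\Gamma(p,d)$ is at most this minimum. For $d=1$, we have $J^{\rm lin}=J^*=J_c+H$.

*Proof.* See Appendix C.

**Remark 1.** The factor $p^{-(d-1)}$ comes from the plan $v_k=-L_k^k\xi_k$. In the notation of [1], $V_k^k(e)=e'(X_k-Z_k)e$, and $L_k^k$ is the local gain $\Lambda_k^{-1}M_k$. Thus the two gains of [1] remain optimal at latency one. The smaller exponent $\theta$ comes from Steps 1–4.

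## 3 Lower Bound

### 3.1 Problem Formulation

From now on $d\ge2$.

**Problem 2.** Find plants for which $J^{\rm lin}/J^*$ is of order $p^{-\theta}$.

For $1\le t\le T$, *round* $t$ consists of the times $(t-1)d,\dots,td-1$. Its last time is $k_t=td-1$. Put

$$N=(T+1)d-1,\qquad\sigma_0^2=1,\qquad\sigma_t^2=p^{\theta+t-1}\sigma_{t-1}^2.$$

The packets that can arrive by time $N$ are exactly those of rounds $1,\dots,T$. Consider

$$x_{k+1}=x_k+b_ku^L_k+u^R_k+w_{k+1},\qquad x_k\in\mathbb R^n, \tag{6}$$

with the following data.

- The covariances are $W_0=I$, $W_k=\sigma_t^2I$ for $k\ge1$ in round $t$, and $W_k=0$ for $k\ge Td$.
- At $k=k_t$, take $b_k=1$ and $R^L_k=\sigma_t^{-2}I$. At all other times $k\ge1$, take $b_k=0$ and $R_k^L=I$.
- The other weights are $Q_k=0$, $R^R_k=0$ and $P_{N+1}=p^{-Td}I$.

Two versions are used.

**Definition 2.** The *scalar plant* has $n=1$, $b_0=1$ and $R_0^L=p^{-\theta}$.

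**Definition 3.** The *register plant* has $n=2$, $b_0=0$ and $R_0^L=I$. It has a third state coordinate $r_k$, which is part of every packet and carries no noise and no cost. Here $r_0=0$, $r_1$ is the first coordinate of $u_0^L$, and $r_{k+1}=r_k$ for $k\ge1$.

### 3.2 Solution to Problem 2

Put $\varepsilon=1/[8(d+1)^2]$.

**Lemma 4.** If $p^\theta\le\varepsilon$, then both plants satisfy $J^{\rm lin}\ge\frac\varepsilon4p^{-\theta}$.

*Proof.* See Appendix D.

**Lemma 5.** The register plant satisfies $J^*\le2Td+1$. The scalar plant satisfies $J^*\le4Td^2(2+\ln(1/p))$.

*Proof.* See Appendix E.

**Theorem 2.** Let $d\ge2$ and $0<p<1$.

(i) The worst-case ratio satisfies

$$\frac{p^{-\theta}}{32(d+1)^2(2Td+1)}\ \le\ \Gamma(p,d)\ \le\ 4(2d)^{T+2}\,p^{-\theta}.$$

(ii) The scalar plant satisfies

$$J^{\rm lin}\ge\frac{p^{-\theta}}{128\,Td^2(d+1)^2(2+\ln(1/p))}\,J^*.$$

(iii) $\Gamma(p,d)>1$.

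*Proof.* See Appendix E.

Part (i) gives the exact order in $p$ for fixed $d$. Since $T\le\sqrt{2d}$, it also gives $\Gamma(p,d)^{1/d}\to1/p$ as $d\to\infty$ for each fixed $p$.

The finite horizon problem in [1] has constant matrices and a time-dependent noise covariance. That class already contains the worst case, up to the constants above.

**Corollary 1.** Parts (i) and (iii) of Theorem 2 remain true if $\Gamma$ is defined using only plants with constant $A,B^L,B^R,Q,R^L,R^R$ and positive definite weights. The dimension is unrestricted, and $W_k$ may depend on $k$.

*Proof.* See Appendix F.

**Remark 2.** These results compare with earlier work as follows.

1. The optimality of linear strategies found in [1] and [2] extends to latency one and, as a statement about all plants, no further.
2. In [12] the advantage of nonlinear control is unbounded as the plant varies. Here it is bounded uniformly over all plants, and its order is set by the channel.
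3. The nonlinear strategy for the register plant stores two real numbers in one. The strategy for the scalar plant uses only a uniform quantizer, at the price of the logarithm in (ii).

## 4 Numerical Examples

### 4.1 The exponent

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 | 15 |
|---|---|---|---|---|---|---|---|---|
| $\theta(d)$ | 0 | 1/2 | 1 | 5/3 | 7/3 | 3 | 6 | 10 |

### 4.2 A vehicle with latency two

The scalar plant is the vehicle model of [1, Section 4], with time-varying wind and restricted times for on-board action. The constants of Theorem 2 are conservative, so we evaluate one case directly.

Take $d=2$ and $p=10^{-4}$, and multiply the state and inputs by ten. Then $\mathrm{Var}\,x_0=100$, $\mathrm{Var}\,w_1=1$, there is no later noise, and the effective cost is

$$E\big[(u_0^L)^2+(u^L_1)^2+10^6x_4^2\big].$$

For a linear strategy, write $x_0+u_0^L=cx_0$ and $x_1+u_1^L=\alpha x_0+\beta w_1$. Count the input costs, the event that packet 1 is lost, and the event that only packet 0 is lost. This gives

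$$J\ge100\big[(1-c)^2+(c-\alpha)^2+\beta^2\big]+\frac{99(\alpha-c\beta)^2}{c^2+0.01}.$$

If $|c|\le1$, apply the Cauchy–Schwarz inequality to $1=(1-c)+(c-\alpha)+(\alpha-c\beta)+c\beta$. If $|c|>1$, apply it to $c=(c-\alpha)+(\alpha-c\beta)+c\beta$. In both cases $J\ge24$.

Now let the vehicle round $x_0$ to a multiple of 8 at time 0 and cancel $w_1$ at time 1. At time 3, the ground station rounds the first packet it received, if any, and cancels that value. The two inputs cost about $5.33$ and $1$. Loss of both packets contributes about $1.05$, and rounding errors contribute about $0.41$. The total is below 8, so every linear strategy costs more than three times as much.

## 5 Conclusion

For finite horizon control with remote and local controllers, linear strategies are optimal for all plants exactly when the uplink latency is at most one. For each larger latency, their worst-case loss is of order $p^{-\theta(d)}$, and an explicit design attains this order. The lower bounds use time-dependent noise covariances. The worst case for the average cost of a time-invariant plant with stationary noise is not determined here.

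## References

[1] X. Liang and J. Xu (2018), Control for networked control systems with remote and local controllers over unreliable communication channel. arXiv:1803.01336.

[2] Y. Ouyang, S. M. Asghari and A. Nayyar (2016), Optimal local and remote controllers with unreliable communication. *Proc. 55th IEEE Conf. Decision Control*; arXiv:1606.07215.

[3] S. M. Asghari, Y. Ouyang and A. Nayyar (2016), Optimal local and remote controllers with unreliable uplink channels. arXiv:1611.07175.

[4] Y. Ouyang, S. M. Asghari and A. Nayyar (2018), Optimal infinite horizon decentralized networked controllers with unreliable communication. arXiv:1806.06497.

[5] M. Afshari and A. Mahajan (2019), Optimal local and remote controllers with unreliable uplink channels: An elementary proof. arXiv:1911.01473.

[6] V. Gupta, B. Hassibi and R. M. Murray (2007), Optimal LQG control across packet-dropping links. *Syst. Control Lett.* 56, 439–446.

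[7] Y.-C. Ho and K.-C. Chu (1972), Team decision theory and information structures in optimal control problems, Part I. *IEEE Trans. Autom. Control* 17, 15–22.

[8] A. Lamperski and L. Lessard (2013), Optimal decentralized state-feedback control with sparsity and delays. arXiv:1306.0036.

[9] N. Matni, A. Lamperski and J. C. Doyle (2014), Optimal two player LQR state feedback with varying delay. arXiv:1403.7790.

[10] P. Varaiya and J. Walrand (1978), On delayed sharing patterns. *IEEE Trans. Autom. Control* 23, 443–445.

[11] H. S. Witsenhausen (1968), A counterexample in stochastic optimum control. *SIAM J. Control* 6, 131–147.

[12] S. Mitter and A. Sahai (1999), Information and control: Witsenhausen revisited. In *Learning, Control and Hybrid Systems*, Springer.

[13] S. Y. Park and A. Sahai (2013), An approximate solution to the decentralized two-controller infinite-horizon scalar LQG problem: Part I, fast dynamics. arXiv:1308.5044.

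[14] N. R. Sandell and M. Athans (1974), Solution of some nonclassical LQG stochastic decision problems. *IEEE Trans. Autom. Control* 19, 108–116.

## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** Define $\bar x_0=0$ and

$$\bar u_k=-E\big[[v_k;0]+K_k\xi_k\,\big|\,\mathcal G_k\big]-K_k\bar x_k,\qquad \bar x_{k+1}=A_k\bar x_k+B_k\bar u_k.$$

Apply $u_k=[v_k;0]+\bar u_k$. Then $x_k=\xi_k+\bar x_k$, and (3) gives the stated cost.

It remains to check that this is a linear strategy. For a fixed pattern the variables are jointly Gaussian. Hence $\bar u_k$ and $\bar x_{k+1}$ are linear in the received $\xi_s$, $s\le k-d$, with coefficients determined by $\eta_0,\dots,\eta_{k-d}$. Since $\xi_s=x_s-\bar x_s$, induction shows that the received $\xi_s$ are linear in the received $x_s$. So $\bar u_k$ is linear in the received states. Finally, $w_j=x_j-A_{j-1}x_{j-1}-B_{j-1}u_{j-1}$, so by induction $v_k$ is linear in $x_0,\dots,x_k$. ∎

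**Lemma 2.** Fix any strategy. For a fixed pattern and a square-integrable function $f$ of the noise, put $f^{(i)}=E_w[f|w_i]-E_wf$. These maps are mutually orthogonal projections, so $E_w|f|^2\ge\sum_iE_w|f^{(i)}|^2$. By (3),

$$J-J_c\ge\sum_{i=0}^N\sum_{k=i}^NE\big|\Upsilon_k^{1/2}(u_k^{(i)}+K_kx_k^{(i)})\big|^2. \tag{A.1}$$

Also $x_i^{(i)}=w_i$, and $x^{(i)}_{k+1}=A_kx_k^{(i)}+B_ku_k^{(i)}$ for $k\ge i$.

Under the pattern $\eta|_{i-1}$, every remote input is a function of $w_0,\dots,w_{i-1}$. Hence $(u^R_k)^{(i)}=0$, and $(x_k^{(i)},(u^L_k)^{(i)})$ is a local trajectory starting from $w_i$.

Consider the event that $\eta_s=0$ for all $i\le s\le k-d$. It has probability $p^{(k-i-m)^+}$ and is independent of $\eta|_{i-1}$. On this event, $(x_k,u_k)$ is the same under $\eta$ as under $\eta|_{i-1}$. Restricting the $(i,k)$ term of (A.1) to this event shows that the sum over $k$ is at least $EV_i^{i+m}(w_i)=h_i$. ∎

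## Appendix B. Proof of Lemma 3

Every lost index lies in an outage. If $s$ lies in an outage, then $(s-d,s]$ contains a lost index. We claim that

$$\ell(s)\ge\ell(s-1)\quad\text{and}\quad\ell(s)\ge\ell(s-d)+1\qquad\text{when $s$ is in an outage.} \tag{B.1}$$

Let $s'\in\{s-1,s-d\}$. If $s'$ is outside outages, the inequality follows from $\ell(s)\ge1$. Otherwise the last loss up to $s'$ exceeds $s-2d$. Then $\ell(s)$ equals $\ell(s')$ plus the number of losses in $(s',s]$, which proves (B.1).

(a) For $k\le s+d$, use the monotonicity of $D_k$. For $s<j\le k-d$, (B.1) gives $\ell(j)\ge\ell(s)$. Hence

$$j+d+\lambda_{\ell(j)}\le k+\lambda_{\ell(s)}\le D_{s+d}+k-s-d.$$

This bounds every term of the maximum defining $D_k$ that does not already occur in $D_{s+d}$.

(b) Let $a\le j\le s$. By (B.1),

$$\lambda_{\ell(j)}=\lambda_{\ell(j)-1}-(d-\theta-\ell(j))^+\le\lambda_{\ell(j-d)}-d+g(j).$$

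Therefore $j+d+\lambda_{\ell(j)}\le D_j+g(j)\le D_s+g(s)$. The remaining terms in $D_{s+d}$ have maximum $D_{a+m}$.

(c) If $\ell(s)\ge t\ge1$, there are lost indices $i_1>\dots>i_t$ with $0\le s-i_1<d$ and successive gaps less than $2d$. A union bound gives $\Pr(\ell(s)\ge t)\le(2dp)^t$. Since $d<\theta+T+1$, we have $g(s)\le\theta+\min\{\ell(s),T+1\}$. Thus

$$Ep^{-g(s)}\le p^{-\theta}\sum_{t=0}^{T+1}(2d)^t\le2(2d)^{T+1}p^{-\theta}.\qquad∎$$

## Appendix C. Proof of Theorem 1

All sums over time end at $N$.

**Moving deadlines.** From the weights in its definition, $V_k^D$ is nondecreasing in $D$ and $p^DV_k^D$ is nonincreasing in $D$. Suppose that a local trajectory uses $v_j=-L_j^{D_j}e_j$ for $j\ge s$, where $j\le D_j\le D_{j+1}$. By (4),

$$p^{D_j}V_j^{D_j}(e_j)\ge p^{D_j}c_j(e_j,v_j)+p^{D_{j+1}}V_{j+1}^{D_{j+1}}(e_{j+1}).$$

Summing gives

$$\sum_{j\ge s}p^{D_j}c_j(e_j,v_j)\le p^{D_s}V_s^{D_s}(e_s). \tag{C.1}$$

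Let $s_k$ be the largest received index not exceeding $k-d$, with $s_k=-1$ if there is none. For a given plan, write $z_k=\sum_{i\le k}z_k^i$, where $z_k^i$ is the part that is linear in $w_i$. Put $\gamma_k^i=E_w|z_k^i|^2$.

**The first bound.** Take $v_k=-L_k^k\xi_k$. Then $\sum_{i\le s_k}z_k^i$ is a known linear function of $\xi_{s_k}$, or zero if $s_k=-1$. By Lemma 1 and (C.1) with $D_j=j$,

$$J^{\rm lin}-J_c\le\sum_i\sum_{k\ge i}p^{(k-i-m)^+}\gamma_k^i\le p^{-m}\sum_iEV_i^i(w_i)\le p^{-m}H.$$

**The second bound.** From here on, use the plan (5).

*A budget for each disturbance.* Fix a pattern and put $\rho_i=\min\{i+m,D_{\tau_i}\}$. By (4),

$$\sum_{i\le k<s}\gamma_k^i+E_wV_s^{i+m}(e_s^i)=h_i\qquad\text{for } i\le s\le\min\{\tau_i,N+1\}. \tag{C.2}$$

At $\tau=\tau_i$, the two monotonicity properties give $p^{D_\tau}V_\tau^{D_\tau}\le p^{\rho_i}V_\tau^{\rho_i}\le p^{\rho_i}V_\tau^{i+m}$. Combining this with (C.1) and (C.2),

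$$\sum_{i\le k<\tau_i}\gamma_k^i+\sum_{k\ge\tau_i}p^{D_k-\rho_i}\gamma_k^i\le h_i. \tag{C.3}$$

If $\tau_i>N$, this follows from (C.2) alone.

*What the remote controller knows.* Let $r\ge-1$ be outside outages. We claim that, for each pattern and each $k\ge r$, the sum $\sum_{i\le r}(e_k^i,v_k^i)$ is a linear function of the received $\xi_j$, $j\le r$.

For $r=-1$ the sum is empty. For $r\ge0$, packet $r$ is received, and there are two possibilities.

- If $r-1$ is outside outages, use induction and $w_r=\xi_r-\sum_{i<r}e_r^i$.
- Otherwise $r$ is a checkpoint, so $\tau_i\le r$ for all $i\le r$. From time $r$ on, these responses use the same gains, and their sum is determined by $\xi_r$.

This proves the claim. When $r\le k-d$, the coefficients involve only $\eta_0,\dots,\eta_{k-d}$.

*An estimator.* Write $s=s_k$. Define a $\mathcal G_k$-measurable estimate of $z_k$ by cases.

- **Case 0:** $s$ is outside outages. Use $\sum_{i\le s}z_k^i$.
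- **Case 1:** $s$ is in the outage beginning at $a$, and $D_{s+d}\le D_{a+m}$. Use $\sum_{i<a}z_k^i$.
- **Case 2:** $s$ is in an outage and Case 1 fails. Use the output at time $k$ of the local trajectory that starts from $\xi_s$ at time $s$ and has gains $L_j^{D_j}$.

In Case 2, Lemma 3(b) gives $D_{s+d}\le D_s+g(s)$. The estimate in that case is $\sum_{i\le s}\tilde z_k^i$, where $\tilde z^i$ is the output obtained from $e_s^i$ with the gains $L_j^{D_j}$. If $\tau_i\le s$, then $\tilde z_k^i=z_k^i$.

Let $\delta_k^i$ be the part of the estimation error that is linear in $w_i$. By Lemma 1 and the independence of the disturbances,

$$J^{\rm lin}-J_c\le\sum_i\sum_{k\ge i}E|\delta_k^i|^2. \tag{C.4}$$

If $s_k<i$, then $\delta_k^i=z_k^i$. If $s_k\ge i+m$, then $\delta_k^i=0$. The latter is clear in Case 0, and in Case 2 it follows from $\tau_i\le i+m$. In Case 1, we have $s+d\le D_{s+d}\le a+m+\theta$ and $\theta\le m$. These give $s<a+m$, so $i<a$.

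Fix $i$. We split its contribution to (C.4) according to the value of $s_k$.

*Terms with $s_k<i$.* As in the proof of Lemma 2, their total is

$$E\sum_{k\ge i}p^{(k-i-m)^+}\gamma_k^i,$$

with $\gamma_k^i$ evaluated under the pattern $\eta|_{i-1}$. Under this pattern,

$$D_{i+m}\le\rho_i+g(i-1). \tag{C.5}$$

If $\rho_i=i+m$, this holds because $D_{i+m}\le i+m+\theta$ and $g\ge\theta$. Otherwise $\tau=\tau_i$ is a checkpoint and $i\le\tau\le D_\tau=\rho_i<i+m$. Then $[\tau-d,i-1]$ is nonempty and lies in an outage. Lemma 3(b) gives

$$D_{i+m}\le\max\{D_{\tau-1},\,D_{i-1}+g(i-1)\}\le D_\tau+g(i-1),$$

which is (C.5).

By Lemma 3(a) and (C.5), $p^{(k-i-m)^+}\le p^{-g(i-1)}p^{D_k-\rho_i}$. Use this for $k\ge\tau_i$, and bound the weight by 1 for $k<\tau_i$. By (C.3), the total is at most $h_iEp^{-g(i-1)}$.

*Terms with $s_k=s$, where $i\le s<i+m$.* Their total is

$$E\Big[\eta_s\sum_{k\ge s+d}p^{k-s-d}E_w|\delta_k^i|^2\Big],$$

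with the inner sum evaluated under $\eta|_s$. All its terms fall under the same case and have $k>\tau_i$. By Lemma 3(a), $p^{k-s-d}\le p^{D_k-D_{s+d}}$.

In Case 0 the inner sum vanishes.

In Case 1 it vanishes unless $i\ge a$, and then $\delta_k^i=z_k^i$. Every checkpoint from $a$ onwards is at least $a+d$, so $\rho_i\ge a+m$. Hence $D_{s+d}\le\rho_i+\theta$, and (C.3) bounds the inner sum by $p^{-\theta}h_i$.

In Case 2 it vanishes unless $\tau_i>s$. Then $D_s<i+m$ and $D_s\le D_{\tau_i}$, so $\rho_i\ge D_s$. By (C.3),

$$\sum_{k\ge s+d}p^{D_k-D_s}\gamma_k^i\le h_i.$$

By (C.1) and (C.2),

$$\sum_{k\ge s}p^{D_k-D_s}E_w|\tilde z_k^i|^2\le E_wV_s^{D_s}(e_s^i)\le E_wV_s^{i+m}(e_s^i)\le h_i.$$

Since $|\delta_k^i|^2\le2|z_k^i|^2+2|\tilde z_k^i|^2$ and $D_{s+d}\le D_s+g(s)$, the inner sum is at most $4p^{-g(s)}h_i$. This bound covers all three cases.

*Summation.* There are $m$ values of $s$. By Lemma 3(c) and (C.4),

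$$J^{\rm lin}-J_c\le(4m+1)\cdot2(2d)^{T+1}p^{-\theta}H\le4(2d)^{T+2}p^{-\theta}H.$$

The remaining assertions follow from Lemma 2, because $J_c\ge0$ and both factors are at least one. ∎

## Appendix D. Proof of Lemma 4

Fix a linear strategy. Remove the remote inputs from (6) by setting

$$\xi_k=x_k-\sum_{j<k}u_j^R,\qquad\zeta_0=w_0+b_0u_0^L,\qquad\zeta_t=\xi_{k_t}+u^L_{k_t}.$$

Since $k_t-d=(t-1)d-1$, fixing the pattern of the rounds before $t$ makes $\zeta_t$, $u^L_{k_t}$ and all $\xi_k$ with $k\le k_t$ fixed linear functions of the noise. In particular, they do not depend on the losses in round $t$.

Let $\mathcal K_t$ be the linear span of the register value $r_1$, if present, and the coordinates of those $\xi_s$ in rounds $1,\dots,t$ with $\eta_s=1$. Let $G_t$ be the event that the conditional covariance of $\zeta_t$ given $\mathcal K_t$ has an eigenvalue at least $\varepsilon\sigma_t^2$. This event depends only on the pattern of the first $t$ rounds.

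**The start.** In the register plant, $\zeta_0=w_0$ is standard Gaussian in $\mathbb R^2$ and $\dim\mathcal K_0\le1$. So $G_0$ holds. In the scalar plant, $\zeta_0=cw_0$ for a constant $c$. If $c\le1/2$, the input at time 0 already costs at least $p^{-\theta}/4$. Otherwise $G_0$ holds. We may therefore assume $G_0$.

**One round.** Fix a pattern of the first $t-1$ rounds for which $G_{t-1}$ holds. Let $f$ be a unit eigenvector for the largest eigenvalue of the conditional covariance of $\zeta_{t-1}$. Put

$$S_0=f'\big(\zeta_{t-1}-E_w[\zeta_{t-1}|\mathcal K_{t-1}]\big).$$

Then $\mathrm{Var}\,S_0\ge\varepsilon\sigma_{t-1}^2\ge\sigma_t^2$, since $p^\theta\le\varepsilon$.

Let $\omega_1,\dots,\omega_q$ be the disturbances of round $t$ other than $w_0$, so that $1\le q\le d$. Put $S_j=S_0+f'(\omega_1+\dots+\omega_j)$. Let $\mathcal M$ be the orthogonal complement of $S_0,\dots,S_q$ in the span of the coordinates of $w_0,\dots,w_{k_t}$.

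The space $\mathcal M$ contains $\mathcal K_{t-1}$. Because $f$ is an eigenvector, it also contains the components of $\zeta_{t-1}$ orthogonal to $f$. The same holds for the components of each $\omega_j$ orthogonal to $f$. Hence, modulo $\mathcal M$, the packet $\zeta_{t-1}+\omega_1+\dots+\omega_j$ carries only $S_j$. In round 1, packet 0 carries only $S_0$. In later rounds, no packet corresponds to $S_0$.

Write $f'\zeta_t=\sum_{j=0}^q\beta_jS_j$ modulo $\mathcal M$. There are two possibilities.

*(1) $\sum_j\beta_j\le1/2$.* Modulo $\mathcal M$, we have $f'u^L_{k_t}=\sum_j\beta_jS_j-S_q$. Its orthogonal projection on $S_0$ is $(\sum_j\beta_j-1)S_0$. So the conditional cost of this input is at least

$$\frac{\varepsilon\sigma_{t-1}^2}{4\sigma_t^2}=\frac\varepsilon4\,p^{-\theta-t+1}.$$

*(2) $\sum_j\beta_j>1/2$.* Then $\beta_j>1/[2(d+1)]$ for some $j$, which can be chosen from the pattern of the earlier rounds. The variance of $S_j$ given all the other $S_i$ is

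$$\begin{cases}\big(1/\mathrm{Var}\,S_0+1/\sigma_t^2\big)^{-1},&j=0,\\ \sigma_t^2/2,&0<j<q,\\ \sigma_t^2,&j=q.\end{cases}$$

In each case it is at least $\sigma_t^2/2$. With conditional probability at least $p$, no packet corresponding to $S_j$ is received. Then $\mathcal K_t\subset\mathcal M+\mathrm{span}\{S_i:i\ne j\}$, so

$$\mathrm{Var}(f'\zeta_t\,|\,\mathcal K_t)\ge\beta_j^2\sigma_t^2/2\ge\varepsilon\sigma_t^2,$$

and $G_t$ holds.

**All rounds.** Let $C_t$ be the event that $G_{t-1}$ holds and possibility (1) occurs. Put $a_t=p^{-t}\Pr(G_t)$, so that $a_0=1$. We have shown that $\Pr(G_t)\ge p\,[\Pr(G_{t-1})-\Pr(C_t)]$. Equivalently,

$$\Pr(C_t)\ge p^{t-1}(a_{t-1}-a_t).$$

The input at time $k_t$ therefore has expected cost at least $\frac\varepsilon4p^{-\theta}(a_{t-1}-a_t)$.

Finally, $x_{N+1}=\zeta_T+\sum_{j\le N}u_j^R$. By induction on $j$, the coordinates of every $u^R_j$ lie in $\mathcal K_T$. By (1),

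$$p^{-Td}\sigma_T^2=p^{-Td+T\theta+T(T-1)/2}=p^{-\theta-T}.$$

So the terminal cost is at least $p^{-Td}\varepsilon\sigma_T^2\Pr(G_T)=\varepsilon p^{-\theta}a_T$. Adding the costs gives

$$J\ge\frac\varepsilon4p^{-\theta}\Big(\sum_{t=1}^T(a_{t-1}-a_t)+a_T\Big)=\frac\varepsilon4p^{-\theta}.\qquad∎$$

## Appendix E. Proofs of Lemma 5 and Theorem 2

**Lemma 5.** All inputs not mentioned below are zero.

*Register plant.* Let $\phi:\mathbb R^2\to[0,1]$ be a Borel injection with a Borel left inverse; interleaving digits gives one. The local controller writes $\phi(x_0)$ into the register, at cost at most 1. At each time $k_t$ it applies $u^L_{k_t}=x_0-x_{k_t}$. These inputs cost $2(Td-1)$ in total.

Any one packet now determines $x_0$. The remote controller applies $u_N^R=-x_0$ if it has received a packet. The terminal cost is $p^{-Td}\cdot p^{Td}E|x_0|^2=2$. The total is at most $2Td+1$.

*Scalar plant.* Let $\Delta^2=16Td^2\sigma_1^2\ln(1/p)$, and let $[x]$ be the point of $\Delta\mathbb Z$ nearest to $x$. Note that $|[x]|\le2|x|$.

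The local controller applies $u_0^L=[x_0]-x_0$, at cost at most $\Delta^2/(4\sigma_1^2)=4Td^2\ln(1/p)$. At each time $k_t$ it applies $u^L_{k_t}=[x_0]-x_{k_t}$, at total cost $Td-1$. If the remote controller has received a packet, it takes the first one, $x_s$, and applies $u_N^R=-[x_s]$.

The event that no packet arrives contributes $E([x_0]^2)\le4$. If $s=0$, the terminal state is zero. If $s\ge1$, then $x_s=[x_0]+\omega$, where $\omega$ is centered Gaussian with variance $\varsigma^2\le d\sigma_1^2\le d$. The terminal state is then $-[\omega]$ almost surely. Since

$$[\omega]^2\le4\omega^2\mathbf 1\{|\omega|\ge\Delta/2\}\le4\omega^2e^{(\omega^2-\Delta^2/4)/(4\varsigma^2)},$$

we obtain

$$E([\omega]^2)\le8\sqrt2\,\varsigma^2e^{-\Delta^2/(16\varsigma^2)}\le12d\,p^{Td}.$$

Therefore $J^*\le4Td^2\ln(1/p)+Td+12d+3\le4Td^2(2+\ln(1/p))$, using $d\ge2$. ∎

**Theorem 2.** The upper bound is Theorem 1. If $p^\theta\le\varepsilon$, the lower bounds in (i) and (ii) follow from Lemmas 4 and 5. Otherwise the claimed factors are less than one, and the bounds follow from $J^{\rm lin}\ge J^*$.

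For (iii), change the data of the register plant. Take $N=d+1$, $W_0=W_1=I$ and no later noise. Take $b_1=1$, all other $b_k=0$, $R_k^L=I$ and $P_{N+1}=I$. Only packets 0 and 1 can arrive. Since $d\ge2$, the input $u_1^L$ is chosen without knowledge of either outcome. Put $\zeta=w_0+w_1+u_1^L$ and

$$\Phi(\alpha,\beta)=(1-\alpha)^2+(1-\beta)^2+p^2\alpha^2+p\beta^2.$$

The unique minimizer of $\Phi$ is $\alpha=1/(1+p^2)$, $\beta=1/(1+p)$, and these two values differ.

Write $\delta\phi(w_0)$ into the register and choose $\zeta=\alpha w_0+\beta w_1$ with the minimizing values. Packet 1 then reveals both $w_0$ and $w_1$. Let the remote controller cancel the conditional mean of $\zeta$ at time $N$. The cost is at most $2\min\Phi+\delta^2$. Letting $\delta\to0$ gives $J^*\le2\min\Phi$.

For a linear strategy, the register holds $l'w_0$ for some vector $l$. Choose an orthonormal basis $f_1,f_2$ with $f_1\perp l$. Let $\alpha_j$ and $\beta_j$ be the coefficients of $f_j'w_0$ and $f_j'w_1$ in $f_j'\zeta$. The input at time 1 and the patterns with $\eta_1=0$ together cost at least $\sum_j\Phi(\alpha_j,\beta_j)$.

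If only packet 0 is lost, then $f_1'(w_0-w_1)$ is independent of everything received. This pattern adds at least $p(1-p)(\alpha_1-\beta_1)^2/2$. Hence

$$J^{\rm lin}\ge\min\Phi+\min_{\alpha,\beta}\Big[\Phi(\alpha,\beta)+\tfrac12p(1-p)(\alpha-\beta)^2\Big]>2\min\Phi\ge J^*.\qquad∎$$

## Appendix F. Proof of Corollary 1

Only the lower bounds need proof. The plants used for them have $Q_k=0$, $R_k^R=0$ and $R_k^L>0$. We embed any such plant in one with constant matrices.

The new state has blocks $X^0,\dots,X^{N+1}$, and each input has blocks indexed by $0,\dots,N$. Let $X_0=\Omega_0$, $X^0_{k+1}=\Omega^0_{k+1}$ and

$$X_{k+1}^{j+1}=A_jX_k^j+B_j^LU_k^{L,j}+B_j^RU_k^{R,j}+\Omega_{k+1}^{j+1}.$$

Take $\Omega_k^k=w_k$. For $j\ne k$, take $\Omega_k^j=\sqrt M\,\nu_k^j$, with independent standard Gaussian $\nu_k^j$. The weights are $Q=0$, $R^R=0$ and $R^L=\mathrm{diag}(R_0^L,\dots,R_N^L)$, with terminal weight $P_{N+1}$ on the last block. Denote the two optimal costs by $J_M^*$ and $J_M^{\rm lin}$.

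The diagonal blocks, those with $j=k$, form a copy of the original plant. Hence $J_M^*\le J^*$ and $J_M^{\rm lin}\le J^{\rm lin}$. We show that $J_M^{\rm lin}\to J^{\rm lin}$ as $M\to\infty$.

Take a linear strategy for the new plant with cost at most $J^{\rm lin}+1$. We may assume that its off-diagonal remote inputs vanish. Indeed, they affect only blocks that carry no cost, and both controllers can simulate their effect on the observations.

Fix the values of $\eta_0,\dots,\eta_{N-d}$. For $j\ne k$, put

$$\tilde\nu_{k+1}^{j+1}=\nu_{k+1}^{j+1}+M^{-1/2}B_j^LU_k^{L,j},$$

and let $\tilde\nu=\nu$ in the remaining entries. There are finitely many such patterns, each of positive probability, and $R^L>0$. Therefore $E_w|\tilde\nu-\nu|^2\le C/M$, where $C$ does not depend on $M$, the pattern or the strategy.

The off-diagonal states are fixed causal linear functions of $\tilde\nu$. So the diagonal states and inputs are a linear function $F_\eta(w,\tilde\nu)$, obtained by running the diagonal control laws with these off-diagonal observations. In particular, $F_\eta(w,0)$ is the trajectory of a linear strategy for the original plant, namely the one that replaces all off-diagonal observations by zero.

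For any vectors $a$ and $b$, in the $L^2$ norm, $\|a'w+b'\nu\|^2=\|a'w\|^2+|b|^2$. Hence, for $M>C$,

$$\|a'w+b'\tilde\nu\|\ge\|a'w+b'\nu\|-|b|\sqrt{C/M}\ge\big(1-\sqrt{C/M}\big)\|a'w\|.$$

The diagonal part of the cost is a sum of squares of such functionals. Averaging over patterns gives

$$J_M^{\rm lin}\ge\big(1-\sqrt{C/M}\big)^2J^{\rm lin},$$

which proves the convergence.

Finally, fix $M$ and add $\delta I$ to every weight. The best linear cost does not decrease. The cost of each fixed strategy converges to its former value as $\delta\to0$, because its states and inputs are square integrable. Letting $\delta\to0$ and then $M\to\infty$ transfers both lower bounds to the restricted class. ∎
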